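\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[On the constants in the Lipschitz estimate]{On the constants in
the Lipschitz estimate for finite-difference Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider degenerate finite-difference Bellman equations with Lipschitz
coefficients, either elliptic or parabolic with continuous time. For a given
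stencil, their solutions are Lipschitz continuous uniformly in the mesh size
as soon as the discount exceeds the constant $\kappa$ which It\^o's formula
requires for the differential equation. At $\kappa$ this fails. If the steps
differ by a factor at most $R$, the Lipschitz constant over a time $T$ is at
most $N\exp((\kappa+\eps)T+N\sqrt{T\log R})$. Here $N$ depends on $\eps$, the
dimension, and It\^o's norms of the data, but not on the number of directions.
For $T\le\log R$ the term $\sqrt{T\log R}$ is of the right order.
\end{abstract}

\maketitle

\section{Introduction}

Bellman equations describe the value functions of controlled diffusions, and
their monotone finite-difference approximations describe those of controlled
random walks. If the equation degenerates and the data are only Lipschitz
continuous, then Lipschitz continuity is the best one can expect of either
function. Much of the numerical analysis depends on having it uniformly in the
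mesh size.

For the differential equation the matter is settled by It\^o's formula. Two
diffusions driven by the same noise separate in the mean no faster than
$e^{\kappa t}$, where $\kappa$ is the explicit constant \eqref{kappa}. Hence
the Lipschitz constant stays bounded for all times if the discount $\lambda$
exceeds $\kappa$. This argument does not apply to random walks, whose
dependence on $x$ lies in the rates of the jumps and not in their sizes. The
same obstruction for integro-differential equations is discussed in \cite{GMS}.

Krylov \cite{Kr05} overcame the difficulty by a discrete Bernstein method. He
proved the mesh-independent Lipschitz estimate and derived from it the rate of
convergence $h^{1/2}$. His estimate is independent of the time horizon provided
that $\lambda$ exceeds an unspecified constant, which depends on the bounds for
the data and on the number $d_1$ of directions in the stencil. The method was
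extended in \cite{DK}, \cite{Kr07}, and \cite{GS}, again with a sufficiently
large discount. For linear schemes Gy\"ongy and Krylov \cite{GK} give explicit
conditions and compare them with the usual one for the differential equation,
which is weaker. Barles and Jakobsen \cite{BJ} work under an explicit condition
of It\^o's type. They avoid the discrete Lipschitz estimate and obtain the rate
$h^{1/5}$.

We ask how much of the gap between the two theories is real. Does the scheme
need a larger discount than the equation? Does it pay for the size of its
stencil? The second question matters because strongly anisotropic diffusions
require wide stencils (see \cite{BZ}). As far as we know, neither question has
been answered, even for linear equations.

The answer to the first question is no: $\lambda>\kappa$ is enough, and
$\lambda=\kappa$ is not. The answer to the second is yes, but in a given
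dimension, and with the data measured in It\^o's norms, the number of
directions plays no role. What counts is the ratio $R$ of the longest step to
the shortest. Over a fixed time the worst Lipschitz constant grows like
$\exp(\mathrm{const}\sqrt{\log R})$, that is, slower than any power of $R$ and
faster than any power of $\log R$. This growth is purely numerical. It occurs
for one-dimensional linear equations whose exact solutions never increase
their Lipschitz constant.

We use Krylov's method of shaking the coefficients \cite{Kr00} and the idea of
\cite{Kr05} that second differences are paid for by the quadratic terms of
Bernstein's method. Here that idea is applied to all translates of a
supersolution, one dyadic scale at a time. To reach the exact threshold we
construct supersolutions by an exponentially softened inf-convolution
(cf.~\cite{LL}). The resulting computation, in the proof of
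Theorem~\ref{thm:macro}, replaces for difference operators the theorem on sums
of \cite{CIL}. The lower bound rests on a Hellinger estimate in the spirit of
Kakutani's theorem on product measures.

We finish with notation. By $B_r$ we mean the closed ball of radius $r$ about
the origin in $\bR^d$, and $D_\ell$ is the derivative along $\ell$. We set
$S_y\psi(t,x)=\psi(t,x+y)$. We fix a smooth probability density $\zeta$
supported in $B_1$ and put $\zeta_\rho=\rho^{-d}\zeta(\cdot/\rho)$.
Convolutions are taken in $x$ only. The letter $N$ stands for constants that
may change from line to line.

\section{Main results}

Let $A$ be a set, $T>0$, $K\ge1$, and $\lambda\ge0$. Take unit vectors
$\ell_k\in\bR^d$ and steps $h_k>0$, $k=1,\dots,d_1$, and put
$$
h=\max_kh_k,\qquad R=h/\min_kh_k,
$$
$$
\delta_{\pm k}u(x)=\frac{u(x\pm h_k\ell_k)-u(x)}{h_k},\qquad
\Delta_k=\frac{\delta_k+\delta_{-k}}{h_k}=-\delta_k\delta_{-k}.
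$$
For $\alpha\in A$ let
$$
L^\alpha(t,x)u=\sum_k\big[(\sigma_k^\alpha(t,x))^2\Delta_ku
+b_k^\alpha(t,x)\delta_ku\big]-c^\alpha(t,x)u .
$$
The operators of \cite{Kr05} take this form after their direction vectors are
normalized. Refining the mesh then multiplies all $h_k$ by the same number and
leaves $R$ unchanged.

\begin{assumption}\label{ass}
We have $b_k^\alpha\ge0$ and $c^\alpha\ge\lambda$. Put
$|\sigma|=(\sum_k\sigma_k^2)^{1/2}$ and $|b|=\sum_k|b_k|$. Each of the
functions $\psi=\sigma^\alpha,b^\alpha,c^\alpha-\lambda,f^\alpha,g$ satisfies
$$
|\psi(t,x)|\le K,\qquad|\psi(t,x)-\psi(t,y)|\le K|x-y|,
$$
and is continuous in $t\in[0,T]$ uniformly with respect to $(\alpha,x)$. The
function $g$ depends on $x$ only.
\end{assumption}

This assumption is in force throughout. The norm $|\sigma|$ is the
Hilbert--Schmidt norm of the matrix with columns $\sigma_k\ell_k$, which is the
norm used in It\^o's theory. The problem
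\begin{equation}\label{par}
\partial_tu+\sup_{\alpha\in A}[L^\alpha u+f^\alpha]=0
\quad\text{in }[0,T]\times\bR^d,\qquad u(T,\cdot)=g,
\end{equation}
is an ordinary differential equation with Lipschitz right-hand side in the
space $BUC$ of bounded uniformly continuous functions on $\bR^d$. It has a
unique solution $v_h$ in $\cC:=C^1([0,T];BUC)$. If $\lambda>0$ and the data are
independent of $t$, we denote by $\tilde v_h$ the unique bounded solution of
\begin{equation}\label{ell}
\sup_{\alpha\in A}[L^\alpha u+f^\alpha]=0\quad\text{in }\bR^d .
\end{equation}
By $v$ and $\tilde v$ we denote the bounded viscosity solutions of the
equations obtained when $\Delta_k,\delta_k$ are replaced with
$D^2_{\ell_k},D_{\ell_k}$.

With $e=(x-y)/|x-y|$ define
\begin{multline}\label{kappa}
\kappa=\sup_{\alpha,\,t,\,x\ne y}\sum_k\bigg[
\frac{(\sigma^\alpha_k(t,x)-\sigma^\alpha_k(t,y))^2}{|x-y|^2}
\big(1-(\ell_k,e)^2\big)\\
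+\frac{b^\alpha_k(t,x)-b^\alpha_k(t,y)}{|x-y|}(\ell_k,e)\bigg].
\end{multline}
The sum is the result of applying the generator of two diffusions with common
noise to $|x-y|$ and dividing by $|x-y|$. It does not involve the steps. We
have $\kappa\le K^2+K$, and letting $|x-y|\to\infty$ shows that $\kappa\ge0$.
For $d=1$ the diffusion does not contribute to $\kappa$.

\begin{theorem}\label{thm:threshold}
Let $\eps>0$ and $\lambda\ge\kappa+\eps$. There is $N=N(d,K,\eps)$ such that
for all $t,x,y$
\begin{align}
|v_h(t,x)-v_h(t,y)|&\le N(|x-y|+h),\label{macro}\\
|v_h(t,x)-v_h(t,y)|&\le NR^{\,1\wedge(N/\lambda)}|x-y|.\label{micro}
\end{align}
If the data are independent of $t$, the same estimates hold for $\tilde v_h$.
\end{theorem}

\begin{theorem}\label{thm:horizon}
Let $\eps>0$ and $\lambda\ge0$. There is $N=N(d,K,\eps)$ such that for all
$t,x,y$
$$
|v_h(t,x)-v_h(t,y)|\le
N\exp\big((\kappa+\eps-\lambda)_+T+N\sqrt{T\log R}\,\big)|x-y|.
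$$
\end{theorem}

The next result shows that both $\kappa$ and $\sqrt{T\log R}$ belong in these
estimates.

\begin{theorem}\label{thm:sharp}
{\rm(i)} There is a linear equation \eqref{ell} with $d=d_1=1$ and
$\lambda=\kappa=1$ whose solutions $\tilde v_h$ are not uniformly Lipschitz
continuous as $h\downarrow0$.

{\rm(ii)} There is an absolute constant $\nu>0$ with the following property.
Let $0<T\le\log R_0$ and let $h$ be sufficiently small. Then there is a linear
problem \eqref{par} with $d=1$, $K=2$, $b=c=f=0$, $\kappa=0$, and $R\le R_0$,
in which all steps are integer multiples of the shortest one and
$$
\sup_{x\ne y}\frac{|v_h(0,x)-v_h(0,y)|}{|x-y|}
\ge\nu\exp\big(\nu\sqrt{T\log R_0}\,\big).
$$
\end{theorem}

\begin{remark}
Replace $c=0$ in (ii) with $c=\lambda>0$, which multiplies $v_h(0,\cdot)$ by
$e^{-\lambda T}$, and take $T=(1\wedge\nu^2/(4\lambda^2))\log R_0$. The lower
bound becomes at least $\nu R_0^{(\nu/2)\wedge(\nu^2/(4\lambda))}$. Thus, for
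parabolic problems, the exponent in \eqref{micro} also has the right order.
\end{remark}

The growth in $R$ takes place only at distances smaller than $h$, and it does
not affect the error.

\begin{corollary}\label{cor:rate}
If $\lambda\ge\kappa+\eps$ and $h\le1$, then $|v-v_h|\le Nh^{1/2}$ with
$N=N(d,K,\eps)$. If the data are independent of $t$, then also
$|\tilde v-\tilde v_h|\le Nh^{1/2}$.
\end{corollary}

For a fixed stencil this rate can also be deduced from the finite-horizon bound
of \cite{Kr05} and the contraction provided by the discount. That argument does
not give uniform Lipschitz continuity of $v_h$.

Section~\ref{sec:tools} contains auxiliary facts. The two main estimates are in
Sections~\ref{sec:large} and~\ref{sec:sharp}. The positive results are proved
in Section~\ref{sec:proofs}, and Theorem~\ref{thm:sharp} in
Section~\ref{sec:examples}.

\section{Shaken equations and an energy inequality}\label{sec:tools}

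From now on $u=v_h$. For $r\ge0$ put
$$
F^r[\psi](t,x)=\sup_{\alpha\in A,\ y\in B_r}
[L^\alpha(t,x+y)\psi(t,x)+f^\alpha(t,x+y)].
$$
We call $\psi\in\cC$ an \emph{$r$-supersolution} if
$$
\partial_t\psi+F^r[\psi]\le0,\qquad\psi(T,x)\ge\sup_{y\in B_r}g(x+y).
$$
Let $u^r\in\cC$ be the function for which both relations are equalities, so
that $u^0=u$. Our task is to estimate the nondecreasing function
$$
\omega(r)=\sup_{[0,T]\times\bR^d}(u^r-u).
$$

Fix $(t_0,x_0)$ and $\eps_0>0$. The functions under the supremum in $F^r[u^r]$
are uniformly equicontinuous. Hence there are $\bar\alpha(t,x)\in A$ and
$\bar y(t,x)\in B_r$, constant on small cubes, such that
\begin{equation}\label{select}
\partial_tu^r+\bar Lu^r+\bar f\ge-\eps_0 .
\end{equation}
A bar means that the coefficients are taken at $(\bar\alpha,t,x+\bar y)$. The
operator $\bar L$ generates a jump process with bounded rates, killed at rate
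$\bar c$. Start this process at $(t_0,x_0)$. Let $\mu$ be its occupation
measure on $[t_0,T]\times\bR^d$, and let $\mu_T$ be its distribution at time
$T$. For $\psi\in\cC$ Dynkin's formula gives
\begin{equation}\label{green}
\psi(t_0,x_0)=\int\psi(T,\cdot)\,d\mu_T-\int(\partial_t+\bar L)\psi\,d\mu .
\end{equation}
The total masses satisfy
$$
|\mu_T|+\int\bar c\,d\mu=1,\qquad|\mu|\le T\wedge\lambda^{-1},\qquad
|\mu_T|\le e^{-\lambda(T-t_0)}.
$$

The construction works for any subsolution in place of $u^r$, and it yields the
comparison principle. Namely, let $C_1,C_2\ge0$,
$\partial_t\psi_1+F^r[\psi_1]\ge0$, $\partial_t\psi_2+F^r[\psi_2]\le C_1$, and
$\psi_1\le\psi_2+C_2$ for $t=T$. Then
\begin{equation}\label{comp}
\psi_1\le\psi_2+C_1(T\wedge\lambda^{-1})+C_2e^{-\lambda(T-t)}.
\end{equation}
In particular, $|u^r|\le K+K(T\wedge\lambda^{-1})$. Since the operators are
bounded, we also get $\omega(r)\le Cr$, where $C$ depends on the steps.

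If $s+|y|\le r$, then $S_yu^r$ is an $s$-supersolution, and so
$u^s\le S_yu^r$. It follows that
\begin{equation}\label{sandwich}
|S_yu-u|\le\omega(|y|),\qquad u\le S_yu^r\le u+\omega(r+|y|)\quad(y\in B_r).
\end{equation}
Averages of $s$-supersolutions are $s$-supersolutions. Therefore, for any
probability measure $\pi$ on $B_s$,
\begin{equation}\label{moll}
w=u^s*\pi\ \text{ is a $0$-supersolution, and }\ u\le w\le u+\omega(2s).
\end{equation}
For $\rho\le s$ the oscillation of this $w$ on a ball of radius $\rho$ is at
most $2\omega(2s)$. Hence
\begin{equation}\label{deriv}
|D^n(w*\zeta_\rho)|\le N(d,n)\rho^{-n}\omega(2s),\qquad n\ge1.
\end{equation}

In the rest of this section $r>0$, $\lambda>0$, and $\eps_0=r/T$, so that
$\eps_0|\mu|\le r$. For $\cK\subset\{1,\dots,d_1\}$ introduce the seminorms
$$
\|\psi\|^2=\int\sum_k\bar\sigma_k^2
\big[(\delta_k\psi)^2+(\delta_{-k}\psi)^2\big]d\mu,\qquad
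[\psi]_\cK^2=\int\sum_{k\in\cK}\bar\sigma_k^2(\Delta_k\psi)^2\,d\mu .
$$
We omit $\cK$ if it contains all indices.

\begin{lemma}\label{lem:energy}
If $U\in\cC$, $|U|\le\Omega$, and $(\partial_t+\bar L)U\ge-e$ with $e\ge0$,
then
$$
\|U\|^2\le4\Omega^2+4\Omega\int e\,d\mu .
$$
\end{lemma}

\begin{proof}
Let $Z=U+\Omega\in[0,2\Omega]$, and let $\Gamma$ be the integrand in $\|U\|^2$.
We have $\Delta_k(Z^2)=2Z\Delta_kU+(\delta_kU)^2+(\delta_{-k}U)^2$ and
$\delta_k(Z^2)\ge2Z\delta_kU$. Since $2ZU-Z^2=U^2-\Omega^2$,
$$
(\partial_t+\bar L)Z^2\ge\Gamma-2Ze+\bar c(2ZU-Z^2)
\ge\Gamma-4\Omega e-\bar c\,\Omega^2 .
$$
Now apply \eqref{green} to $Z^2$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $w$ be a $0$-supersolution, $a\ge r+|y|$, and $U=u^r-S_yw$. Then
$(\partial_t+\bar L)U\ge-e$, where $e\ge0$ and, with $N=N(K)$,
$$
\int e\,d\mu\le r+\frac{Na}{\sqrt\lambda}\,[S_yw]
+\frac{Na}\lambda\sup_{k,t,x}\big(1+|w|+|\delta_kw|+a|\Delta_kw|\big).
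$$
\end{lemma}

\begin{proof}
The function $S_yw$ satisfies the supersolution inequality with coefficients
taken at $(\bar\alpha,t,x+y)$. Subtract this inequality from \eqref{select}.
The two sets of coefficients differ by at most $Ka$. In particular, if
$\eta=\sigma^{\bar\alpha}(t,x+y)-\bar\sigma$, then $|\eta|\le Ka$, and the
second-order terms contribute at most
$\sum_k(2|\bar\sigma_k\eta_k|+\eta_k^2)|\Delta_kS_yw|$. It remains to use
Cauchy's inequality and $|\mu|\le1/\lambda$.
\end{proof}

The following lemma is the reason why $d_1$ disappears from our estimates.

\begin{lemma}\label{lem:second}
Let $\psi\in\cC$ and $h_k\le a$ for $k\in\cK$. With $N=N(d)$ the following
holds.

{\rm(i)} If $\rho\le a$, then
$\ [\psi*\zeta_\rho]_\cK\le Na^d\rho^{-d-1}\sup_{y\in B_{2a}}\|u^r-S_y\psi\|$.

{\rm(ii)} If $a\ge r$ and $h_k\ge a'>0$ for $k\in\cK$, then
$$
[\psi]_\cK\le N\big(\omega(5a)+r+\|u^r-\psi\|\big)/a' .
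$$
\end{lemma}

\begin{proof}
(i) We have $\Delta_k(\psi*\zeta_\rho)=-(\delta_k\psi)*(\delta_{-k}\zeta_\rho)$.
The kernel $\delta_{-k}\zeta_\rho$ is supported in $B_{2a}$, is bounded by
$N\rho^{-d-1}$, and has integral zero. Thus we may subtract $\delta_ku^r(t,x)$
under the integral, and
$$
|\Delta_k(\psi*\zeta_\rho)|\le
N\rho^{-d-1}\int_{B_{2a}}|\delta_k(S_y\psi-u^r)|\,dy .
$$
The measure on the right is the same for all $k$, so Minkowski's inequality
gives (i).

(ii) For $y\in B_{2a}$ the function $S_yu^{3a}$ is an $r$-supersolution lying
between $u$ and $u+\omega(5a)$. Lemma~\ref{lem:energy} with $e=\eps_0$ gives
$\|u^r-S_yu^{3a}\|\le2\omega(5a)+r$. For $W=u^{3a}*\zeta_a$ we conclude that
$\|u^r-W\|\le2\omega(5a)+r$ and, by (i), that
$[W]_\cK\le N(\omega(5a)+r)/a$. Finally,
$[\psi-W]_\cK\le\sqrt2\,\|\psi-W\|/a'$, because
$\Delta_k=(\delta_k+\delta_{-k})/h_k$.
\end{proof}

\section{Main estimate for large discount}\label{sec:large}

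In this section $N=N(d,K)$. Put $r_j=2^{-j}h$ for $j\in\bZ$, and let
$\cK_j=\{k:r_{j+1}<h_k\le r_j\}$. Let $J_j$ be the number of $i<j$ with
$\cK_i\ne\emptyset$, and let $J=\max_jJ_j$. Then $J_j=0$ for $j\le0$, and
$J\le d_1\wedge(1+\log_2R)$.

\begin{theorem}\label{thm:large}
There is $N_0=N_0(d,K)\ge1$ such that, if $\theta\in(0,1/4]$ and
$\lambda\ge N_0/\theta$, then
$$
\omega(r_j)\le(2K+3)\,r_je^{\theta J_j},\qquad j\in\bZ .
$$
\end{theorem}

\begin{proof}
We assume $\lambda\theta\ge1$. Put $\varphi_j=r_je^{\theta J_j}$ and
$M=\sup_j\omega(r_j)/\varphi_j$, which is finite. Observe that
$\varphi_j/2\le\varphi_{j+1}\le2\varphi_j/3$. Fix $j$ and set
$$
r=r_j,\qquad s=r/32,\qquad\Omega=(M+1)\varphi_j\ge r .
$$
Then $\omega(2s)\le\Omega/4$, and $\omega(a)\le2\Omega a/r$ for $a\ge r$. Fix
$(t_0,x_0)$ and take the corresponding $\mu$ from Section~\ref{sec:tools}.

Lemma~\ref{lem:second}\,(i) bounds a mollified function in terms of a less
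mollified one, so we need an infinite chain of them. For $n\ge0$ let
$s_n=2^{-n-1}s$. The infinite convolution
$\pi_n=\zeta_{s_n}*\zeta_{s_{n+1}}*\cdots$ is a probability measure on $B_s$.
Put $w_n=u^s*\pi_n$, so that $w_n=w_{n+1}*\zeta_{s_n}$. By \eqref{moll} and
\eqref{deriv}, $w_n$ is a $0$-supersolution, and
$$
u\le w_n\le u+\Omega/4,\quad|w_n|\le2K,\quad
|Dw_n|\le N2^n\Omega/r,\quad|D^2w_n|\le N4^n\Omega/r^2 .
$$
Define
$$
Q_n=\sup_{|y|\le2nr}\|u^r-S_yw_n\|.
$$
This sequence is bounded, by a constant depending on the steps.

Let $|y|\le2nr$. For the set $\cK=\{k:h_k\le r\}$ of short steps,
Lemma~\ref{lem:second}\,(i) gives
$$
[S_yw_n]_\cK\le N2^{n(d+1)}Q_{n+1}/r .
$$
The other indices lie in the sets $\cK_i$ with $i<j$. For them
Lemma~\ref{lem:second}\,(ii) gives
$$
[S_yw_n]_{\cK_i}\le N(M+1)e^{\theta J_i}+NQ_n/r_i .
$$
As $i<j$ runs through the indices with $\cK_i\ne\emptyset$, the number $J_i$
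takes each of the values $0,\dots,J_j-1$ once. So the sum of $e^{2\theta J_i}$
over these $i$ is at most $e^{2\theta J_j}/(2\theta)$. Adding the squares we
obtain
$$
r\,[S_yw_n]\le N\big(\theta^{-1/2}\Omega+Q_n+2^{n(d+1)}Q_{n+1}\big).
$$
Put $B=2^{d+2}$ and apply Lemma~\ref{lem:error} to $U=u^r-S_yw_n$ with
$a=(2n+1)r$. We get
\begin{equation}\label{en}
\int e\,d\mu\le r+NB^n(\lambda\theta)^{-1/2}(\Omega+Q_n+Q_{n+1}).
\end{equation}

By \eqref{sandwich} we have $|U|\le N(n+1)\Omega$. Now Lemma~\ref{lem:energy}
yields
$$
Q_n^2\le N(2B)^n\,\Omega\,(\Omega+Q_n+Q_{n+1}).
$$
Consequently, the finite number $q=\sup_n(2B)^{-n}(1+Q_n/\Omega)$ satisfies
$q^2\le Nq$. Hence $Q_0+Q_1\le N\Omega$.

Finally, apply \eqref{green} to $U=u^r-w_0$. We have $U(T,\cdot)\le Kr$, and
\eqref{en} with $n=0$ shows that at $(t_0,x_0)$
$$
u^r-u\le\Omega/4+(K+1)r+N(\lambda\theta)^{-1/2}\Omega .
$$
Choose $N_0$ so that the last term is at most $\Omega/4$. Since $(t_0,x_0)$ and
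$j$ are arbitrary, $M\le(M+1)/2+K+1$, that is, $M\le2K+3$.
\end{proof}

For $\Lambda\ge0$ the functions $e^{-\Lambda(T-t)}u^r$ solve the shaken
problems with $c+\Lambda$ and $e^{-\Lambda(T-t)}f$ in place of $c$ and $f$.
Taking $\Lambda=N_0/\theta$ we get the following.

\begin{corollary}\label{cor:finite}
For any $\lambda\ge0$, $r>0$, and $\theta\in(0,1/4]$ we have
$$
\omega(r)\le Nr\exp(N_0T/\theta+\theta J).
$$
If $r\ge h$, then $\omega(r)\le Nre^{4N_0T}$.
\end{corollary}

\section{Main estimate for $\lambda>\kappa$}\label{sec:sharp}

In this section $\lambda\ge\kappa+\eps$, and $N=N(d,K,\eps)$ unless another
dependence is shown. In particular, $|u^r|\le N$.

\begin{theorem}\label{thm:macro}
For $\rho\ge h$ we have $\omega(\rho)\le N\rho$.
\end{theorem}

We need two lemmas. The first says that $\omega$ cannot be nearly constant over
a long range of scales.

\begin{lemma}\label{lem:decay}
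There is $a=a(d,K,\eps)\in(0,1)$ such that, if $\omega(\rho)\ge\rho$ and
$h\le a\rho$, then $\omega(a\rho)\le\omega(\rho)/8$.
\end{lemma}

\begin{proof}
Put $\Omega=\omega(\rho)$ and $r=a\rho$. Take $T_1>0$ and $t\in[0,T]$. If
$t_1:=t+T_1\ge T$, then Corollary~\ref{cor:finite} on $[t,T]$ gives
$u^r(t,\cdot)-u(t,\cdot)\le Ne^{NT_1}a\Omega$.

If $t_1<T$, let $g_1=u(t_1,\cdot)*\zeta_\rho$. Then
$$
|g_1-u(t_1,\cdot)|\le\Omega,\qquad u^r(t_1,\cdot)\le g_1+2\Omega,\qquad
|Dg_1|\le N\Omega/\rho .
$$
Let $\hat u$ and $\hat u^r$ be the solutions on $[t,t_1]$ constructed from
$g_1$ instead of $g$. After dividing $f$ and $g_1$ by $N\Omega/\rho\ge1$ we can
apply Corollary~\ref{cor:finite} to them. This gives
$\hat u^r-\hat u\le Ne^{NT_1}a\Omega$. By \eqref{comp}, at time $t$ we have
$u^r\le\hat u^r+2e^{-\eps T_1}\Omega$ and $\hat u\le u+e^{-\eps T_1}\Omega$.

Thus $\omega(a\rho)\le(3e^{-\eps T_1}+Ne^{NT_1}a)\Omega$. We choose first $T_1$
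and then $a$.
\end{proof}

The second lemma provides a smooth substitute for $|y|$ which is small near the
origin and steep at infinity.

\begin{lemma}\label{lem:Phi}
There is a smooth function $\Phi$ on $\bR^d$, depending only on $d,K,\eps$,
with the following properties. Its derivatives of orders $1$, $2$, and $3$ are
bounded, $\Phi\le1/4$ on $B_1$, and
$$
\Phi\ge1/8,\qquad1+|y|\le N\Phi(y),\qquad\Phi(y)\ge2|y|-N .
$$
Furthermore, let $\rho>0$, $|(z-x')/\rho-y|\le1$, and
$$
\eta_k=\sigma_k^\alpha(t,z)-\sigma_k^\alpha(t,x'),\qquad
\beta_k=b_k^\alpha(t,z)-b_k^\alpha(t,x').
$$
Then
\begin{equation}\label{lyap}
\sum_k\big[\rho^{-2}\eta_k^2D^2_{\ell_k}\Phi(y)
+\rho^{-1}\beta_kD_{\ell_k}\Phi(y)\big]\le(\kappa+\eps/2)\Phi(y).
\end{equation}
\end{lemma}

\begin{proof}
For small $\nu,\iota>0$ put
$$
\Phi=\frac18+\varrho\,m(\varrho),\qquad\varrho=(1+|y|^2)^{1/2},\qquad
m(\varrho)=\frac{3\iota\varrho^\nu}{1+\iota\varrho^\nu}.
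$$
Only \eqref{lyap} needs checking. We have $|\varrho m'|+|\varrho^2m''|\le3\nu m$.
Let $y'=(z-x')/\rho$ and $|y|\ge1/\nu\ge2$, and put $e=y'/|y'|$. Then
$$
D\Phi(y)=m\,[e+O(\nu)],\qquad
D^2\Phi(y)=\frac m{|y'|}\,[I-e\otimes e+O(\nu)],
$$
where $O(\nu)$ does not depend on $\iota$. By \eqref{kappa} the left-hand side
of \eqref{lyap} is at most
$$
m|y'|\big(\kappa+N(d,K)\nu\big)\le\big(\kappa+N(d,K)\nu\big)\Phi(y).
$$
Fix $\nu$ so that this is at most $(\kappa+\eps/2)\Phi(y)$. For $|y|\le1/\nu$
the left-hand side is at most $N(d,K,\nu)\iota$. For small $\iota$ this is less
than $\eps/16\le\eps\Phi/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:macro}]
Put $\Omega=\omega(\rho)$. We show that $\rho/h$ and $\Omega/\rho$ cannot both
exceed a large constant $N$. This is enough, since $\omega$ is nondecreasing.
Suppose that both ratios are large. We will construct a $\rho$-supersolution
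$W\le u+3\Omega/4$, which contradicts the definition of $\Omega$.

\emph{Step 1. Construction.} Take $a$ from Lemma~\ref{lem:decay}, and put
$s=a\rho/2$ and $w=u^s*\zeta_s$. By \eqref{sandwich} and \eqref{moll}, $w$ is a
$0$-supersolution with
$$
u\le w\le u+\Omega/8,\qquad|Dw|\le N\Omega/\rho .
$$
Let $\theta\in(0,1)$ be a small number to be chosen later. Given $(t,x)$, write
$$
y=(z-x)/\rho,\qquad\phi(z)=\Omega\Phi(y),\qquad\Psi(z)=w(t,z)+\phi(z),
$$
and define
$$
W(t,x)=-\theta\Omega\log\Big(\rho^{-d}\int e^{-\Psi(z)/(\theta\Omega)}dz\Big),
\qquad p(z)=\rho^{-d}e^{(W(t,x)-\Psi(z))/(\theta\Omega)} .
$$
Then $W\in\cC$ and $p$ is a probability density. The symbols $\av\cdot$ and
$\Var$ denote the mean and variance with respect to $p$.

For $|z-x|\le s$ we have $\Psi(z)\le u(t,x)+\Omega/2$. Therefore
$W\le u+\Omega/2+N\theta\Omega\le u+3\Omega/4$ if $\theta$ is small. Next,
$|u(t,z)-u(t,x)|\le(1+|y|)\Omega$ by \eqref{sandwich}, and so
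$\Psi(z)\ge u(t,x)+(|y|-N)\Omega$. It follows that
$p\le\rho^{-d}e^{(N-|y|)/\theta}$ and
\begin{equation}\label{moment}
\av{(1+|y|)^2}\le N(\theta).
\end{equation}
By Jensen's inequality, $\av{\log(\rho^dp)}\ge-\av{|y|}-\log\int e^{-|y|}dy$.
Hence
\begin{equation}\label{lower}
W=\av\Psi+\theta\Omega\av{\log(\rho^dp)}\ge\av w+(1-N\theta)\av\phi .
\end{equation}

Fix $\alpha\in A$ and $x'$ with $|x'-x|\le\rho$. We have
\begin{equation}\label{dist}
|z-x'|\le\rho(1+|y|)\le N(\rho/\Omega)\phi(z).
\end{equation}
Since $w(T,z)\ge g(x')-K|z-x'|$, we infer from \eqref{lower} and \eqref{dist}
that $W(T,x)\ge g(x')$ if $\theta$ and $\rho/\Omega$ are small. It remains to
prove that at $(t,x)$
\begin{equation}\label{goal}
\partial_tW+L^\alpha(t,x')W+f^\alpha(t,x')\le0 .
\end{equation}
Below we drop $\alpha$ and $t$, and regard $\eta_k,\beta_k$ from
Lemma~\ref{lem:Phi} as functions of $z$.

\emph{Step 2. Differences of $W$.} Choose $N_1=N_1(d,K,\eps)$ so that
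$2\sup|Dw|+\sup|D\phi|\le N_1\Omega/\rho$, and put
$$
\gamma_k=\frac{N_1h_k}{\theta\rho},\qquad\gamma=\frac{N_1h}{\theta\rho}.
$$
We may assume that $\gamma\le1/2$. A shift of the variable $z$ shows that
$$
h_k\delta_{\pm k}W=-\theta\Omega\log\av{e^Y},\qquad
Y=-h_k\delta_{\pm k}w/(\theta\Omega).
$$
Since $|Y-\av Y|\le\gamma$, Taylor's formula gives
$\log\av{e^Y}\ge\av Y+\frac12(1-\gamma)\Var Y$. Thus
\begin{equation}\label{gain}
\delta_kW\le\av{\delta_kw},\qquad
\Delta_kW\le\av{\Delta_kw}
-\frac{1-\gamma}{2\theta\Omega}\sum_\pm\Var(\delta_{\pm k}w).
\end{equation}
Also $\partial_tW=\av{\partial_tw}$. For each $k$ and each sign we write
$$
p(z\pm h_k\ell_k)=p(z)e^{q},\qquad
q=-h_k\delta_{\pm k}\Psi/(\theta\Omega),\qquad|q|\le\gamma_k .
$$
A shift by at most $h$ changes $p$ by a factor at most $2$. By writing
differences as averages of derivatives we therefore get
\begin{equation}\label{grad}
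\sum_k\av{(\delta_{\pm k}\sigma_k)^2+|\delta_{-k}b_k|}
\le2\sum_k\av{|D\sigma_k|^2+|Db_k|}\le N .
\end{equation}

\emph{Step 3. Second-order terms.} Fix $k$, and write $\sigma=\sigma_k(x')$ and
$\eta=\eta_k$, so that $\sigma^2-\sigma_k^2(z)=-2\sigma\eta-\eta^2$. For either
sign $\int\chi\Delta_k\psi\,dz=-\int\delta_{\pm k}\chi\,\delta_{\pm k}\psi\,dz$.
Since $\int\delta_{\pm k}(\eta p)\,dz=0$, we have
\begin{align*}
-2\sigma\av{\eta\Delta_kw}
&=\sigma\sum_\pm\int\delta_{\pm k}(\eta p)
\big(\delta_{\pm k}w-\av{\delta_{\pm k}w}\big)\,dz\\
&\le\sum_\pm\Big[\frac{(1-\gamma)\sigma^2}{2\theta\Omega}\Var(\delta_{\pm k}w)
+\frac{\theta\Omega}{2(1-\gamma)}
\int\frac{(\delta_{\pm k}(\eta p))^2}p\,dz\Big].
\end{align*}
The variances here cancel those in \eqref{gain}, and with them $\sigma$
disappears. Next, $w=\Psi-\phi$ gives
$$
-\av{\eta^2\Delta_kw}=\av{\eta^2\Delta_k\phi}
+\frac12\sum_\pm\int\delta_{\pm k}(\eta^2p)\,\delta_{\pm k}\Psi\,dz .
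$$
With $\xi=h_k\delta_{\pm k}\sigma_k$ we arrive at
$$
\sigma^2\Delta_kW-\av{\sigma_k^2\Delta_kw}\le\av{\eta^2\Delta_k\phi}
+\frac{\theta\Omega}{2h_k^2}\sum_\pm\av{I_1-I_2},
$$
where
$$
I_1=\frac{((\eta+\xi)e^q-\eta)^2}{1-\gamma},\qquad
I_2=q\big((\eta+\xi)^2e^q-\eta^2\big).
$$
Up to errors bounded by an absolute constant times $\gamma(\xi^2+\eta^2q^2)$,
we have $I_1=(\xi+\eta q)^2$ and $I_2=2\xi\eta q+\eta^2q^2$. Hence
$$
I_1-I_2\le N(\xi^2+\gamma\gamma_k^2\eta^2).
$$
Now we sum over $k$. We use \eqref{moment}, \eqref{grad}, and the bounds
$\sum_k\eta_k^2\le K^2\rho^2(1+|y|)^2$ and
$|\Delta_k\phi-D^2_{\ell_k}\phi|\le Nh\Omega/\rho^3$. The result is
\begin{equation}\label{second}
\sum_k\big[\sigma_k^2(x')\Delta_kW-\av{\sigma_k^2\Delta_kw}\big]
\le\sum_k\av{\eta_k^2D^2_{\ell_k}\phi}+N\theta\Omega+N(\theta)\Omega h/\rho .
\end{equation}

\emph{Step 4. Other terms.} By \eqref{gain} and $b_k\ge0$, with $q$ taken for
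the plus sign,
$$
b_k(x')\delta_kW-\av{b_k\delta_kw}\le-\av{\beta_k\delta_kw}
=\av{\beta_k\delta_k\phi}+\theta\Omega h_k^{-1}\av{\beta_kq}.
$$
Here $|e^q-1-q|\le\gamma_k^2$ and
$\av{\beta_k(e^q-1)}=h_k\av{\delta_{-k}b_k}$. So, as in Step 3,
\begin{equation}\label{first}
\sum_k\big[b_k(x')\delta_kW-\av{b_k\delta_kw}\big]
\le\sum_k\av{\beta_kD_{\ell_k}\phi}+N\theta\Omega+N(\theta)\Omega h/\rho .
\end{equation}
By \eqref{lower}, \eqref{dist}, and $c\ge\kappa+\eps$,
\begin{equation}\label{zero}
-c(x')W+f(x')-\av{-cw+f}\le-\big(\kappa+\eps-N\theta-N\rho/\Omega\big)\av\phi .
\end{equation}

We add \eqref{second}, \eqref{first}, and \eqref{zero}. Then we use
\eqref{lyap}, the bound $\Omega\le8\av\phi$, and the fact that $w$ is a
$0$-supersolution. It follows that the left-hand side of \eqref{goal} is at
most
$$
\big(-\eps/2+N\theta+N\rho/\Omega+N(\theta)h/\rho\big)\av\phi .
$$
This is negative if we choose $\theta$ small and then take $\rho/\Omega$ and
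$h/\rho$ small.
\end{proof}

Below the mesh size no further condition on $\lambda$ is needed.

\begin{lemma}\label{lem:sub}
For all $r>0$ we have $\omega(r)\le NRr$.
\end{lemma}

\begin{proof}
For $r\ge h/R$ this follows from Theorem~\ref{thm:macro} and the monotonicity
of $\omega$. Let $r<h/R$. Fix $(t_0,x_0)$, and put $U=u^r-u$ and $Q=\|U\|$.
Since $\omega(5h)\le Nh$, we have
$$
|U|\le Nh,\qquad|\delta_ku|\le NR,\qquad|\Delta_ku|\le NR^2/h .
$$
Lemma~\ref{lem:second}\,(ii) with $a=h$ and $a'=h/R$ gives $[u]\le NR(1+Q/h)$.
Then Lemma~\ref{lem:error} with $w=u$, $y=0$, and $a=r$ gives
$$
\int e\,d\mu\le NRr(1+Q/h)\le N(h+Q).
$$
By Lemma~\ref{lem:energy}, $Q^2\le Nh(h+Q)$, so that $Q\le Nh$. Now
\eqref{green} yields $U(t_0,x_0)\le Kr+NRr$.
\end{proof}

\section{Proof of Theorems \ref{thm:threshold} and \ref{thm:horizon} and
Corollary \ref{cor:rate}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
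In view of \eqref{sandwich}, estimate \eqref{macro} follows from
Theorem~\ref{thm:macro}. Lemma~\ref{lem:sub} gives \eqref{micro} with the
exponent $1$. If $\lambda\ge4N_0$, then Theorem~\ref{thm:large} with
$\theta=N_0/\lambda$ gives it with the exponent $N_0/(\lambda\log2)$. For data
independent of $t$ we have $|v_h(0,\cdot)-\tilde v_h|\le Ne^{-\lambda T}$ by
\eqref{comp}, and we let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:horizon}]
If $T\le\log R$, use Corollary~\ref{cor:finite} with
$\theta=\frac14\sqrt{T/\log R}$. If $T>\log R$, apply Lemma~\ref{lem:sub} to
$e^{-\Lambda(T-t)}u$ with $\Lambda=(\kappa+\eps-\lambda)_+$, and note that
$R\le\exp\sqrt{T\log R}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We follow the standard argument of \cite{Kr00} and \cite{Kr05}. Let $u$ and
$u'$ be the solutions corresponding to two collections of steps, all at most
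$h$. Put $s=h^{1/2}\ge h$ and $w=u^s*\zeta_s$. By Theorem~\ref{thm:macro} and
\eqref{sandwich} we have $w\le u+Ns$ and $|D^nw|\le Ns^{1-n}$ for $n=2,4$. By
Taylor's formula, changing the steps changes $L^\alpha w$ by at most
$N(h^2s^{-3}+hs^{-1})=2Ns$. Hence $u'\le w+Ns\le u+Ns$ by \eqref{comp}.

The roles of $u$ and $u'$ are symmetric. So the solutions converge uniformly,
at the rate $h^{1/2}$, as the steps tend to zero. The limit is a viscosity
solution by monotonicity and consistency (see \cite{BS}), and therefore equals
$v$. The elliptic case follows by letting $T\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:examples}

To prove (i), take $\ell_1=1$, $\sigma=0$, $b=f=x_+\wedge1$, and $c=1$. Then
$\kappa=1$, $\tilde v_h\ge0$, and $\tilde v_h(0)=0$. For
$y_n=\tilde v_h(nh)/(nh)$ and $1\le n\le1/h$, equation \eqref{ell} reads
$y_n=y_{n+1}+1/(n+1)$. Thus $y_1\to\infty$ as $h\downarrow0$.

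The idea of (ii) is as follows. A small displacement perturbs the rates of $m$
jumps of different sizes. Their effects add up as in $\ell_1$, whereas
Assumption~\ref{ass} measures the perturbation in $\ell_2$. This gains a factor
of order $\sqrt{m\tau}$ in time $\tau$, and the gain can be repeated on larger
scales. Below $N$ denotes absolute constants.

Let $P\ge4$ be an even integer and $m\ge1$. Let $\xi_1,\dots,\xi_m$ be
independent, each being the difference of two independent Poisson variables of
mean $1$. Put $X=\sum_iP^{-i}\xi_i$ and
$$
Y_iU(y)=P^i\big[U(y+P^{-i})-2U(y)+U(y-P^{-i})\big],\qquad
I(U)=\frac1m\sum_{i=1}^mE\,Y_iU(X).
$$

\begin{lemma}\label{lem:G}
There are absolute constants $P$ and $\nu_0\in(0,1)$ such that for every $m$
there is a smooth $1$-periodic function $G$ with $G(0)=0$, $|G'|\le1$, and
$I(G)\ge\nu_0$.
\end{lemma}

\begin{proof}
Let $H_i(y)=P^i\sign y$ for $|y|<P^{-i}$ and $H_i(y)=0$ otherwise. Put
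$F_i(y)=\sum_{n\in\bZ}EH_i(y+n-X)$. For $1$-periodic Lipschitz $G$ we have
$mI(G)=\int_0^1G'\sum_iF_i\,dy$. Each $F_i$ has mean zero. So we can take for
$2G'$ the function $\sign\sum_iF_i$ minus its mean, and then mollify $G$. It
therefore suffices to show that
\begin{equation}\label{L1}
\int_0^1\Big|\sum_iF_i\Big|\,dy\ge e^{-5}m/2 .
\end{equation}

The characteristic function of $\xi_i$ is $\exp(2\cos s-2)$. Since $P$ is even,
the Fourier coefficient of $F_i$ at the frequency $\pi P^i$ has modulus at
least
$$
\frac4\pi\,e^{-4}\prod_{n\ge1}\exp(-\pi^2P^{-2n})\ge e^{-5}.
$$
Hence $\int_0^1|F_i|\,dy\ge e^{-5}$.

Now let $i<l$, and put $X_i=\sum_{n>i}P^{-n}\xi_n$. The sum of the $P^i$ shifts
of $|F_i|$ by multiples of $P^{-i}$ is at most $2P^i$ almost everywhere. The
corresponding sum for $|F_l|$ is at most $\sum_{n\in\bZ}E|H_l|(y+nP^{-i}-X_i)$,
because $X-X_i\in P^{-i}\bZ$. Let $B=\sum_n\mathrm{Prob}(\xi_1=n)^{1/2}$, which
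is finite. By Cauchy's inequality and the subadditivity of the square root,
\begin{align*}
\int_0^1|F_iF_l|^{1/2}dy
&\le(2P^i)^{1/2}\int_\bR\big(E|H_l|(y-X_i)\big)^{1/2}dy\\
&\le(2P^i)^{1/2}B^{l-i}\int_\bR\big(E|H_l|(y-X_l)\big)^{1/2}dy .
\end{align*}
The integral of $(1+P^{2l}y^2)E|H_l|(y-X_l)$ is bounded independently of $P$.
By Cauchy's inequality the last integral is therefore at most $NP^{-l/2}$.
Thus
$$
\int_0^1|F_iF_l|^{1/2}dy\le N(BP^{-1/2})^{l-i},
$$
with $N$ independent of $P$. Finally,
$|\sum_iF_i|\ge\sum_i|F_i|-2\sum_{i<l}|F_i|\wedge|F_l|$, and \eqref{L1} follows
if $P$ is large.
\end{proof}

\emph{The equation.} Let $\beta\ge1$ be an absolute constant to be chosen
later. Take integers $m\ge\beta^2$ and $n\ge1$, and put
$$
\tau=\beta^2/m,\qquad\varrho=P^{-2m},\qquad\rho_q=Ph\varrho^{\,n-q},\qquad
G_q(x)=\rho_qG(x/\rho_q)
$$
for $q=0,\dots,n$. Assume that $n\tau\le T$. The stencil consists of the steps
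$h_{qi}=\rho_qP^{-i}$, where $1\le q\le n$ and $1\le i\le m$. The longest is
$h$, and $R\le P^{2mn}$. Take a continuous function $\chi$ supported in $[0,1]$
with $|\chi|\le2$ and $\int\chi^2=1$. Set
$$
\sigma_{qi}(t,x)=\chi(t/\tau-q+1)
\big[\tau^{-1/2}h_{qi}+m^{-1/2}G_{q-1}(x)\big],\qquad g=G_n,
$$
and $b=c=f=0$. At each time at most $m$ coefficients are nonzero. Hence
Assumption~\ref{ass} holds with $K=2$ if $h$ is small. Since $d=1$, we have
$\kappa=0$.

\emph{One stage.} On $[(q-1)\tau,q\tau]$ the active steps are multiples of the
period $\rho_{q-1}$ of the coefficients. So on each coset of $\rho_{q-1}\bZ$ the
coefficients do not depend on $x$, and the equation is solved by Poisson
variables. Put $\gamma=\beta/m\le1$. Let $X^z$ be defined like $X$, but with
the Poisson means in $\xi_i$ equal to $(1+\gamma P^iz)^2$. We only use
$|z|\le\varrho$, so these means are at most $4$. The functions
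$U_q(y)=v_h(q\tau,\rho_qy)/\rho_q$ satisfy $U_n=G$ and
$$
U_{q-1}(y)=\varrho^{-1}\Theta(\varrho y,\varrho G(y)),\qquad
\Theta(y,z)=EU_q(y+X^z).
$$
Differentiating with respect to the Poisson means we find
$$
\Theta_z(y,z)=2\gamma\sum_i(1+\gamma P^iz)\,E\,Y_iU_q(y+X^z),\qquad
\Theta_z(0,0)=2\beta I(U_q).
$$

Put $\Lambda(U)=\sup_y|U'(y)|/(1+|y|)$, $\Lambda_q=\Lambda(U_q)$, and
$I_q=I(U_q)$. Then $|I(U)|\le N\Lambda(U)$, and
$$
|\Theta_y(y,z)|+|Y_iU_q(y)|+P^{-m}|(Y_iU_q)'(y)|\le N\Lambda_q(1+|y|).
$$
It follows that $|\Theta_{zz}(0,z)|\le N\beta P^m\Lambda_q$. Considering
$|y|\le1$ and $|y|>1$ separately, we also get
$|\Theta_z(y,z)-\Theta_z(0,z)|\le N\beta P^m\Lambda_q|y|$. Since
$\beta P^m\varrho\le1$, the chain rule now shows that
$$
U_{q-1}=2\beta I_qG+V_q,\qquad\Lambda(V_q)+|I(V_q)|\le N_1\Lambda_q,
$$
where $N_1$ is an absolute constant independent of $\beta$.

\emph{Iteration.} Fix $\beta\ge3(N_1+1)/\nu_0^2$, so that $\beta\nu_0\ge3$.
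Suppose that $\Lambda_q\le3I_q/\nu_0$, which is true for $q=n$. Then
$$
I_{q-1}\ge(2\beta\nu_0-3N_1/\nu_0)I_q\ge\beta\nu_0I_q,
$$
$$
\Lambda_{q-1}\le(2\beta+3N_1/\nu_0)I_q\le3\beta I_q\le3I_{q-1}/\nu_0 .
$$
By induction $I_0\ge\nu_0e^n$. Since $|Y_iU_0|\le2\sup|U_0'|$, the Lipschitz
constant of $v_h(0,\cdot)$ is at least $\nu_0e^n/2$.

Given $0<T\le\log R_0$, take
$$
m=\big\lceil\beta^2\sqrt{T^{-1}\log R_0}\,\big\rceil,\qquad
n=\Big\lfloor\frac{\sqrt{T\log R_0}}{4\beta^2\log P}\Big\rfloor .
$$
Then $m\ge\beta^2$, $n\tau\le T$, and $P^{2mn}\le R_0$. This proves (ii) if
$n\ge1$. If $n=0$, it suffices to take $\sigma=0$ and $g=\sin x$.
\qed

\section{Concluding remarks}

Theorem~\ref{thm:threshold} also holds for the implicit scheme of \cite{Kr05}
with any time step $\tau=T/n$, with $N$ depending in addition on $\lambda$ but
not on $\tau$ or $T$. To see this, regard the number $i$ of the time level as
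an extra variable which is neither shaken nor mollified. For $i<n$ add
$\tau^{-1}(\psi(i+1)-\psi(i))$ to $L^\alpha\psi$. For $i=n$ put $\sigma=b=0$,
$c=\lambda$, and $f=\lambda g$. The scheme becomes an equation of the form
\eqref{ell}. The new term commutes with shifts and preserves \eqref{green}. It
has the favorable sign in Lemma~\ref{lem:energy} and cancels in
Lemma~\ref{lem:error}. In the proof of Theorem~\ref{thm:macro} it is handled by
the first inequality in \eqref{gain}, which is just Jensen's inequality.
Nothing else changes.

If $0<\lambda\le\kappa$, the elliptic solutions are uniformly H\"older
continuous with every exponent less than $\lambda/\kappa$. Indeed, comparing
$\tilde v_h$ with $v_h(0,\cdot)$ and using Lemma~\ref{lem:sub} as in the proof
of Theorem~\ref{thm:horizon}, we get for every $T$
$$
|\tilde v_h(x)-\tilde v_h(y)|\le
Ne^{-\lambda T}\big(1+Re^{(\kappa+\eps)T}|x-y|\big),
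$$
where $N=N(d,K,\eps,\lambda)$. For $|x-y|<1$ take
$e^{(\kappa+\eps)T}=|x-y|^{-1}$.

Unlike the Lipschitz estimate of \cite{Kr05}, ours depend on the dimension. We
have not determined their optimal dependence on $d$. Nor do we know the best
exponent in \eqref{micro} for $\lambda$ close to $\kappa$.

\end{document}
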